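# Understanding the Price of Feedback for Learned Action Quantizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-based control policies need a finite vocabulary of actions. A codebook learned from demonstrations can be far smaller than a grid of the same accuracy, but Cao and Xie showed that a learned quantizer may fail in closed loop where binning succeeds. We ask how much a learned codebook must be enlarged before it works in closed loop.

The answer depends on the loop gain $g<1$, the product of the expert's Lipschitz constant and the input-to-state gain of the dynamics. In Euclidean norm, the worst-case price is exactly $\max\{0,\frac12\log_2\frac{g^2}{1-g^2}\}$ extra bits per action dimension, asymptotically in the dimension. In the maximum norm it is exactly $\log_2\lfloor\frac1{1-g}\rfloor$ bits, away from the jumps of this function. Above these rates, every codebook with average error $\varepsilon$ can be repaired so that log-loss behavior cloning has per-step regret $O(\varepsilon+1/n)$ from $n$ demonstrations. Below them, there are instances where every quantizer has constant per-step regret. Euclidean codebooks also admit a dimension-free repair, and one of unchanged size when $g<1/\sqrt2$.

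## 1 Introduction

Behavior cloning (BC) with an autoregressive model begins by turning continuous actions into tokens. Binning covers the whole action space, so accuracy $\varepsilon$ in dimension $d$ costs at least $d\log_2(1/\varepsilon)$ bits. A learned codebook (e.g., Lee et al., 2024) covers only the demonstrated actions. The saving can be large when an action is a high-dimensional chunk of a motion.

Cao and Xie (2026) identified a difficulty with this saving. For deterministic Lipschitz experts, stable dynamics and horizon $H$, they bound the quantization regret of binning by $O(H\varepsilon)$ under a small-gain condition. They also construct a quantizer with error $O(\varepsilon)$ on the expert's distribution and regret $\Omega(H)$ when deployed. A rounding error moves the state, the expert then requests an action that was rarely demonstrated, and that action is rounded badly.

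This leaves open everything between a learned codebook and a full grid. **If $K$ tokens suffice to describe what the expert did, how many are needed to execute the expert in closed loop?** We answer this question under the same small-gain condition.

**Contributions.** For loop gain $g\in(0,1)$, define
$$
b_2(g)=\max\Big\{0,\ \tfrac12\log_2\frac{g^2}{1-g^2}\Big\},\qquad b_\infty(g)=\log_2\Big\lfloor\frac1{1-g}\Big\rfloor .
$$

1. We give a geometric condition on a quantizer under which log-loss BC has regret linear in the horizon and in the codebook's *average* error (Theorem 2).
2. We show that nearest-neighbor encoding meets this condition when $g<1/2$, and that it can fail on a linear system for every $g>1/2$ (Proposition 3).
3. We repair any codebook with any rate above $b_2(g)$ extra bits per dimension in $\ell_2$, and with $b_\infty(g)$ in $\ell_\infty$. In $\ell_2$ we also give a repair of size $K^{\lfloor1/(1-g^2)\rfloor}$ in every dimension (Theorem 4).
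4. We prove matching lower bounds on both rates, even for randomized quantizers that have memory and know the instance. The dimension-free exponent is optimal up to a factor $e$ as $g\to1$ (Theorem 6 and Corollary 7).

### 1.1 Related Work

**Behavior Cloning in Continuous Control.** Foster et al. (2024) analyze log-loss BC. Pfrommer et al. (2022) and Block et al. (2023) control compounding error through incremental stability, and Simchowitz et al. (2025) show that errors can compound exponentially in stable systems. The closest work is Cao and Xie (2026), whose setting we use. Their guarantee for deterministic experts (Theorem 3 and Proposition 5 there) requires binning, and ours starts from any codebook. Their negative result (Theorem 6 there) exhibits one bad quantizer, and ours excludes all quantizers below a given size.

**Action Tokenizers.** Chen et al. (2026) find that reconstruction error does not reliably predict rollout success, and they analyze one-step token mismatches. Yi et al. (2026) report that structured tokenizers do not beat their best policy with uniform bins. Sun et al. (2026) bound the loss in optimal value by a worst-case reachability error. These works do not determine the vocabulary size that feedback requires.

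**Quantized Control and Convex Approximation.** Classical results give the data rate or quantizer density needed to stabilize an unstable plant (Elia and Mitter, 2001; Nair and Evans, 2004). Our plant is already stable, and the price arises because the quantizer cannot tell which demonstrated action a request has drifted from.

Several of our tools are known. Lemma 1 is a small-gain argument. Lemma 5 is a noiseless form of the optimality inequality for Q-aggregation (Dai et al., 2012). Averaging sampled codewords is Maurey's method (Pisier, 1981), and our deterministic variant parallels the swap argument of Bădoiu and Clarkson (2008). Unbiased rounding onto a spherical code appears in Gandikota et al. (2021). The one-step Euclidean lower bound follows the intuition of remote source coding (Wolf and Ziv, 1970).

## 2 Preliminaries

### 2.1 Background

**Markov Decision Process.** The action set $\mathcal U$ is the unit ball of $\mathbb R^d$ in the $\ell_2$ or $\ell_\infty$ norm. States lie in a subset of a normed space and evolve as $x_{h+1}=f_h(x_h,u_h,\omega_h)$, where $x_1,\omega_1,\omega_2,\dots$ are independent. Rewards $r_h\in[0,1]$ satisfy
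$$|r_h(x,u)-r_h(x',u')|\le\|x-x'\|+\|u-u'\|.$$
We write $J(\pi)$ for the expected total reward over $H$ steps. The expert $\pi^*$ is deterministic, each $\pi_h^*$ is $L$-Lipschitz, and its trajectory is $(x_h^*,u_h^*)$.

**Stability and Loop Gain.** We assume that every rollout sharing its initial state and noise with the expert satisfies
$$
\|x_h-x_h^*\|\le\sum_{k<h}\beta_{h-k}\|u_k-u_k^*\|,\qquad \beta_j\ge0,\quad \Gamma:=\sum_{j\ge1}\beta_j<\infty. \tag{1}
$$
The global exponential stability condition (P-EIISS) of Cao and Xie is the case $\beta_j=C\eta^{j-1}$. The **loop gain** is $g=L\Gamma$. Under (1), their condition for binning reads $g<(k-2)/(k+1)$ for some constant $k>2$, which amounts to $g<1$.

**Codebooks and Quantizers.** A *codebook with error* $\varepsilon\in(0,1/2]$ is a set $\mathcal C\subset\mathcal U$ of $K$ points with
$$
\frac1H\sum_{h=1}^H\mathbb E\,\mathrm{dist}(u_h^*,\mathcal C)\le\varepsilon. \tag{2}
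$$
The outputs of any learned quantizer with average error at most $\varepsilon$ form such a set. We treat $\mathcal C$ as fixed before the cloning data are drawn.

A *quantizer* $Q$ is a possibly randomized map from $\mathcal U$ to a finite subset of $\mathcal U$. Its *size* is the cardinality of that subset. The policy $Q\#\pi$ executes $Q(\pi_h(x_h))$, using fresh randomness at each step. We call $\pi_h(x_h)$ the *request*.

### 2.2 Behavior Cloning

The token of an action $u$ is the pair $(\tilde u,j)$, where $\tilde u=Q(u)$ and $j\ge0$ is the least integer with $\|u-\tilde u\|\le2^j\varepsilon$. The tag $j$ takes at most $3+\log_2(1/\varepsilon)$ values and is ignored at execution. Let $\bar Q(\cdot\mid u)$ be the law of the token.

Let $\Pi$ be a finite class of deterministic $L$-Lipschitz policies containing $\pi^*$. The learner sees only the states and tokens of $n$ independent expert trajectories. It computes
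$$
\hat\pi\in\arg\max_{\pi\in\Pi}\sum_{i=1}^n\sum_{h=1}^H\log\bar Q\big(\tilde u_h^i,j_h^i\mid\pi_h(x_h^i)\big)
$$
and deploys $Q\#\hat\pi$.

## 3 Regret Analysis Under Bounded Stretch

Along the expert's trajectory, requests are close to the codebook on average. After a deviation, a request has drifted away from some codeword, and the quantizer does not know which one. It should therefore avoid moving much farther from any of them.

### 3.1 Stretch of a Quantizer

**Definition.** A quantizer $Q$ has *stretch* $\lambda$ on $\mathcal C$ if
$$
\mathbb E\|Q(u)-c\|\le\lambda\|u-c\|+\varepsilon\qquad\text{for all }u\in\mathcal U,\ c\in\mathcal C .
$$
It is a *repair of $\mathcal C$ at gain $g$* if it has stretch $\lambda\in[1,2]$ with $\lambda g<1$.

Stretch depends only on $Q$ and $\mathcal C$. It allows large rounding errors and large discontinuities far from the codebook.

### 3.2 Upper Bound

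**Lemma 1.** *Let $Q$ have stretch $\lambda<1/g$. For a deterministic $L$-Lipschitz policy $\pi$, put $\Delta(\pi)=\sum_h\mathbb E\|\pi_h(x_h^*)-u_h^*\|$. Then*
$$
J(\pi^*)-J(Q\#\pi)\le\frac{1+\Gamma}{1-\lambda g}\Big(\lambda\Delta(\pi)+(\lambda+2)H\varepsilon\Big).
$$

**Theorem 2.** *If $Q$ is a repair with stretch $\lambda$, then with probability at least $1-\delta$,*
$$
J(\pi^*)-J(Q\#\hat\pi)\le\frac{1+\Gamma}{1-\lambda g}\,H\Big(\frac{4\ln(|\Pi|/\delta)}n+40\varepsilon\Big).
$$

In $H$, $n$ and $\varepsilon$, this is the order that Cao and Xie obtain for binning. Here $\varepsilon$ is only an average over the expert's distribution, and the token policies need no total-variation continuity.

**Proof Sketch.** The loop multiplies action errors by at most $g$, and the quantizer multiplies them by at most $\lambda$. This gives Lemma 1. For Theorem 2, two actions that can produce the same tagged token must be close, so positive likelihood on the data already controls $\Delta(\hat\pi)$.

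## 4 When Learned Codebooks Fail: Characterization and Repair

### 4.1 When Is Nearest-Neighbor Encoding Enough

**Proposition 3.** *Nearest-neighbor encoding has stretch $2$, so it is a repair whenever $g<1/2$. For every $g\in(1/2,1)$ and $\varepsilon\in(0,1/2]$, there are a noiseless linear system and a linear expert with gain $g$, and a codebook of size $K=O_g(\log(1/\varepsilon))$ with error $\varepsilon$, such that the nearest-neighbor quantized expert has regret at least $H/4$ for all $H\ge K$.*

With the parameters they suggest, the deterministic counterexample of Cao and Xie has gain $3/8$. Its failure is thus caused by the encoder. By Lemma 1, whose proof does not use boundedness of $\mathcal U$, rounding to the nearest of the same outputs removes it.

### 4.2 Repairing a Codebook

**Theorem 4.** *Every codebook $\mathcal C$ of size $K$ has the following repairs at gain $g\in(0,1)$.*

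1. *In $\ell_2$, for each $b>b_2(g)$, a randomized repair of size at most $A\,K\,2^{bd}\log(1/\varepsilon)$.*
2. *In $\ell_2$, a randomized repair of size at most $K^{\lfloor1/(1-g^2)\rfloor}$ and a deterministic repair of size at most $K^{\lfloor2/(1-g^2)\rfloor}$. If $g<1/\sqrt2$, the randomized repair outputs only points of $\mathcal C$.*
3. *In $\ell_\infty$, a deterministic repair of size at most $A\,K\,2^{b_\infty(g)d}\log(1/\varepsilon)$.*

*The constant $A$ and the stretch depend only on $g$, and on $b$ in part 1. The constructions use no further information about the expert or the dynamics.*

In $\ell_\infty$, we take the nearest codeword and bin the residual at its own scale. In $\ell_2$, we replace the nearest codeword by a distribution $w$ on $\mathcal C$. Write $\bar w=\sum_cw_cc$ and $\mathrm{Var}(w)=\sum_cw_c\|c-\bar w\|^2$. For $\theta>0$, define
$$
F_u(w)=\|\bar w-u\|^2+\theta\sum_{c\in\mathcal C}w_c\|c-u\|^2 .
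$$

**Lemma 5.** *If $w$ minimizes $F_u$ over all distributions on $\mathcal C$, then for every $c\in\mathcal C$,*
$$
\|\bar w-c\|^2+\theta\,\mathrm{Var}(w)\le(1+\theta)\|u-c\|^2 .
$$

It therefore suffices to output an unbiased estimate of $\bar w$ with variance at most $\theta\,\mathrm{Var}(w)+\varepsilon^2$. The algorithm does this in two ways.

> **Algorithm 1 (Euclidean repair).** Given a request $u$, compute a minimizer $w$ of $F_u$. Then apply one of the following.
>
> - *Averaging, with $\theta=1/m$.* Output the mean of $m$ independent draws from $w$.
> - *Residual coding, with $\theta=1-\rho^2+\alpha$.* Fix a finite set $S$ of unit vectors whose convex hull contains the centered ball of radius $\rho$.
>   1. Draw $c'\sim w$ and set $z=\bar w-c'$.
>   2. Let $s$ be the least element of $\{\varepsilon(1+\alpha)^{j/2}:j=0,1,\dots\}$ with $s\ge\|z\|$.
>   3. Draw $v\in S$ with conditional mean $\rho z/s$.
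>   4. Output the projection of $c'+\rho sv$ onto $\mathcal U$.

The residual stage shrinks $z$ and so is conditionally biased. The bias cancels because $\mathbb Ez=0$. An unbiased residual stage with the same $S$ would have variance larger by a factor of about $\rho^{-2}$ and would miss the optimal rate.

**Remark.** Cao and Xie propose a different remedy, which executes an action sequence planned in a learned model (their Theorem 7). Its guarantee does not hold for general noisy dynamics. Take i.i.d. uniform states in $\{0,1\}$, $\pi^*(x)=x$ and $r=1-|u-x|$. There is no quantization error, yet a sequence chosen at time 1 loses $1/2$ in expectation at every later step. Our results allow arbitrary noise subject to (1).

**Practical Takeaways.** For Euclidean gains between $1/2$ and $1/\sqrt2$, it is enough to change the encoder and keep the codebook. At larger gains, a short residual code suffices, with a rate per dimension that does not depend on $\varepsilon$. At $g=0.85$, the rate is about $0.69$ bits in $\ell_2$ and $2.58$ bits in $\ell_\infty$.

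## 5 Lower Bound

Small stretch is only a sufficient condition, so we bound the regret directly, and for a larger class of quantizers. An *adaptive quantizer of size $N$* has a fixed set of at most $N$ outputs. It chooses $u_h$ from this set using $h$, all requests $\pi_1^*(x_1),\dots,\pi_h^*(x_h)$, and private randomness. It may be designed with complete knowledge of the instance. Like any action quantizer, it observes the state only through the requests.

**Theorem 6.** *Fix $g\in(0,1)$ and $R,R'>0$. Assume that*
$$
\begin{aligned}
&\text{in }\ell_2: && 2^{2R'}<\frac{g^2}{1-g^2}\,\big(2^{2R}-1\big);\\
&\text{in }\ell_\infty: && 2^{R'}<M\ \text{ for some integer }M<\frac1{1-g}.
\end{aligned}
$$
*There is $A=A(g,R,R')$ such that the following holds for all $\varepsilon\in(0,1/2]$, $d\ge A\log^2(1/\varepsilon)$ and $H\ge A\log(1/\varepsilon)$. There is an instance with $L=1$ and $\Gamma=g$ in which*

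- *every action on the expert's trajectory is within $\varepsilon$ of a codebook of size at most $2^{Rd}$, and*
- *every adaptive quantizer of size at most $2^{R'd}$ has regret at least $H/A$.*

The instance has $\beta_1=g$ and $\beta_j=0$ for $j>1$. It therefore satisfies P-EIISS with $C=g$ and every $\eta\in(0,1)$. Its noise can be read from the next state, as Cao and Xie also assume.

Say that a budget $N(K,d)$ *fails* if, for some $A$ and all $\varepsilon,d,H$ as in Theorem 6, some instance of gain $g$ has a $K$-point codebook with error $\varepsilon$ while every adaptive quantizer of size at most $N(K,d)$ has regret at least $H/A$.

**Corollary 7.**

1. *In $\ell_2$, the budget $K2^{bd}$ fails for $0\le b<b_2(g)$.*
2. *In $\ell_2$, the budget $K^E$ fails for $0<E\le\frac{g^2}{e(1-g^2)}$.*
3. *In $\ell_\infty$, the budget $K2^{bd}$ fails for $0\le b<b_\infty(g)$ if $1/(1-g)$ is not an integer. If $g>1/2$, the budget $K^E$ fails for every $E>0$.*

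In this regime $\log(1/\varepsilon)=O(\sqrt d)$, so the scale index and the tag cost $O(\log d)$ bits in total. Theorem 4 and Corollary 7 thus identify $b_2$ and $b_\infty$ as the exact prices per dimension. They also show that the thresholds for keeping the original size, $1/\sqrt2$ in $\ell_2$ and $1/2$ in $\ell_\infty$, are sharp.

**Proof Sketch.** We first construct a request that lies within distance 1 of many codewords, one of which is the hidden target. With too few outputs, the quantizer almost always lands at distance at least $\Lambda>1/g$ from that target. We then repeat this configuration at geometrically increasing scales. Each error disturbs the next request enough to reach the next scale, so an error of order $\varepsilon$ becomes constant in $O(\log(1/\varepsilon))$ steps.

## 6 Conclusion

Under the small-gain condition used for binning, every learned codebook can be made to work in closed loop. The price is a constant number of bits per dimension, which we determined in the Euclidean and maximum norms.

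Three questions remain open. The dimension-free Euclidean exponent is known only to lie between $g^2/(e(1-g^2))$ and $\lfloor1/(1-g^2)\rfloor$. We attain $b_2(g)$ with randomization and an unstructured spherical code, and we do not know the best rate for a single deterministic map or an efficient encoder. Finally, our lower bound does not cover tokenizers that observe the state.

# Appendix

## A Facts About Spheres

We use two standard facts about the Euclidean unit sphere in $\mathbb R^d$.

**(F1) Covering** (Wyner, 1967). For fixed $\rho\in(0,1)$, there is a set $S$ of at most $(1-\rho^2)^{-d/2}2^{o(d)}$ unit vectors such that $\max_{v\in S}\langle v,y\rangle\ge\rho$ for every unit vector $y$. By the separating hyperplane theorem, the convex hull of $S$ contains the centered ball of radius $\rho$.

**(F2) Caps.** A cap of half-angle $\phi\le\pi/2$ has normalized measure at most $\sin^{d-1}\phi$. Indeed, its convex hull lies in a ball of radius $\sin\phi$, and surface area is monotone on convex bodies.

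## B Proofs from Section 3

### B.1 Proof of Lemma 1

Run $Q\#\pi$ and the expert with the same initial state and noise. Put $e_h=\mathbb E\|u_h-u_h^*\|$. Let $c_h$ be a codeword nearest to $u_h^*$, and put $\varepsilon_h=\mathbb E\|u_h^*-c_h\|$. The quantizer's randomness at step $h$ is independent of $(x_h,x_h^*)$, so
$$
\begin{aligned}
e_h&\le\mathbb E\|u_h-c_h\|+\varepsilon_h\le\lambda\,\mathbb E\|\pi_h(x_h)-c_h\|+\varepsilon+\varepsilon_h\\
&\le\lambda L\,\mathbb E\|x_h-x_h^*\|+\lambda\,\mathbb E\|\pi_h(x_h^*)-u_h^*\|+(\lambda+1)\varepsilon_h+\varepsilon .
\end{aligned}
$$
By (1), $\sum_h\mathbb E\|x_h-x_h^*\|\le\Gamma\sum_he_h$. Summing over $h$ and using (2) gives
$$
(1-\lambda g)\sum_he_h\le\lambda\Delta(\pi)+(\lambda+2)H\varepsilon .
$$
Since the rewards are Lipschitz, the regret is at most $(1+\Gamma)\sum_he_h$. ∎

### B.2 Proof of Theorem 2

For $\pi\in\Pi$, let $p_\pi$ be the probability that a fresh tokenized demonstration has likelihood zero under $\pi$. The sample has positive likelihood under $\pi$ with probability $(1-p_\pi)^n\le e^{-np_\pi}$. It almost surely has positive likelihood under $\pi^*$, and hence under $\hat\pi$. By a union bound, with probability at least $1-\delta$,
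$$p_{\hat\pi}\le\ln(|\Pi|/\delta)/n .$$

Fix $\hat\pi$ and draw a fresh demonstration with tokens $(\tilde u_h,j_h)$. If it has positive likelihood, then $u_h^*$ and $\hat\pi_h(x_h^*)$ are both within $2^{j_h}\varepsilon$ of $\tilde u_h$. Minimality of $j_h$ gives $2^{j_h}\varepsilon\le\varepsilon+2\|u_h^*-\tilde u_h\|$, so
$$
\|\hat\pi_h(x_h^*)-u_h^*\|\le2\varepsilon+4\|u_h^*-\tilde u_h\| .
$$
If it has likelihood zero, the left side is at most 2.

The stretch inequality at the nearest codeword gives $\sum_h\mathbb E\|u_h^*-\tilde u_h\|\le(\lambda+2)H\varepsilon\le4H\varepsilon$. Therefore $\Delta(\hat\pi)\le2Hp_{\hat\pi}+18H\varepsilon$. Substituting into Lemma 1 with $\lambda\le2$ proves the theorem. ∎

## C Proofs from Section 4

### C.1 Proof of Proposition 3

If $q(u)$ is a nearest codeword, then $\|q(u)-c\|\le\|q(u)-u\|+\|u-c\|\le2\|u-c\|$ for every $c\in\mathcal C$.

Now let $g>1/2$. Choose $a\in(1,2g)$, and set $T=\lceil\log_a(1/\varepsilon)\rceil$ and $d=K=2T$. Let $P$ cyclically shift the basis vectors $e_0,\dots,e_{d-1}$. Define
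$$
x_1=0,\qquad x_{h+1}=gPu_h,\qquad\pi^*(x)=x,\qquad r(x,u)=1-\|u\| .
$$
Take $\mathcal C=\{s_je_j:0\le j<d\}$ with $s_j=\min\{1,\varepsilon a^j\}$. The gain is $g$. The expert stays at the origin, which is at distance $\varepsilon$ from $\mathcal C$.

The quantized expert first plays $s_0e_0$. After it plays $s_je_j$, the request is $gs_je_{j+1}$, with indices modulo $d$. For $j<d-1$, the distance from this request to $s_{j+1}e_{j+1}$ is at most $(a-g)s_j<gs_j$. For $j=d-1$, it is $g-\varepsilon<g=gs_j$. Every other codeword is at distance at least $gs_j$, in either norm.

The rollout therefore cycles through $\mathcal C$, and half of the codewords have norm 1. The regret is at least $T\lfloor H/(2T)\rfloor\ge H/4$. ∎

### C.2 Proof of Lemma 5

Translate so that $u=0$. The derivative of $F_0$ at $w$ toward the point mass at $c$ is nonnegative:
$$
2\langle\bar w,c-\bar w\rangle+\theta\big(\|c\|^2-\mathrm{Var}(w)-\|\bar w\|^2\big)\ge0 .
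$$
Substitute the identity
$$
2\langle\bar w,c-\bar w\rangle=\|c\|^2-\|\bar w\|^2-\|c-\bar w\|^2 . \tag{3}
$$
This gives $\|c-\bar w\|^2+\theta\,\mathrm{Var}(w)\le(1+\theta)(\|c\|^2-\|\bar w\|^2)\le(1+\theta)\|c\|^2$. ∎

### C.3 Proof of Theorem 4

When several weight vectors are admissible in Algorithm 1, we take the one of least Euclidean norm, which is a measurable choice. Other ties are broken in a fixed order.

**Part 1.** Choose $\rho\in(0,1)$ with $b_2(g)<-\frac12\log_2(1-\rho^2)<b$. Then $1-\rho^2<\min\{1,g^{-2}-1\}$. Choose $\alpha>0$ so that $\theta=1-\rho^2+\alpha$ also lies below this minimum. Take $S$ from (F1). Its size is at most a constant times $2^{bd}$ for all $d$.

Run residual coding. Step 3 is possible because $\|\rho z/s\|\le\rho$. Since $\|z\|\le2$, only $O_\alpha(\log(1/\varepsilon))$ scales occur, which gives the size bound.

Let $p=c'+\rho sv$, so that $p-\bar w=\rho sv-z$. The chosen scale satisfies $s^2\le(1+\alpha)\|z\|^2+\varepsilon^2$. Hence
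$$
\begin{aligned}
\mathbb E[p-\bar w\mid c']&=-(1-\rho^2)z,\\
\mathbb E[\|p-\bar w\|^2\mid c']&=\rho^2s^2-2\rho^2\|z\|^2+\|z\|^2\le\theta\|z\|^2+\varepsilon^2 .
\end{aligned}
$$
Now $\mathbb Ez=0$ and $\mathbb E\|z\|^2=\mathrm{Var}(w)$. Thus $\mathbb Ep=\bar w$, and Lemma 5 gives, for every $c\in\mathcal C$,
$$
\mathbb E\|p-c\|^2\le\|\bar w-c\|^2+\theta\,\mathrm{Var}(w)+\varepsilon^2\le(1+\theta)\|u-c\|^2+\varepsilon^2 .
$$
Projection onto $\mathcal U$ does not increase the distance to $c$. By Jensen's inequality, the quantizer has stretch $\sqrt{1+\theta}<\min\{\sqrt2,1/g\}$.

**Part 2, randomized.** Let $m=\lfloor1/(1-g^2)\rfloor$, so that $g^2<m/(m+1)$. Averaging has at most $K^m$ outputs. Its output has mean $\bar w$ and variance $\mathrm{Var}(w)/m$. Lemma 5 with $\theta=1/m$ gives stretch $\sqrt{1+1/m}<1/g$. If $g<1/\sqrt2$, then $m=1$.

**Part 2, deterministic.** Let $m=\lfloor2/(1-g^2)\rfloor\ge2$, so that $g^2<(m-1)/(m+1)$. With $\theta=1/m$, minimize $F_u$ over the empirical distributions of tuples $(c_1,\dots,c_m)\in\mathcal C^m$, and output $\bar w$.

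Translate so that $u=0$, and fix $c\in\mathcal C$. Replacing $c_i$ by $c$ cannot decrease $F_0$. Averaging the change over $i$ gives
$$
0\le\frac2m\langle\bar w,c-\bar w\rangle+\frac{\|c-\bar w\|^2+\mathrm{Var}(w)}{m^2}+\frac{\|c\|^2-\mathrm{Var}(w)-\|\bar w\|^2}{m^2}.
$$
By (3), this rearranges to $(m-1)\|c-\bar w\|^2\le(m+1)(\|c\|^2-\|\bar w\|^2)$. So the quantizer has stretch $\sqrt{(m+1)/(m-1)}$, which is at most $\sqrt3$ and less than $1/g$.

**Part 3.** Let $M=\lfloor1/(1-g)\rfloor$, so that $1+1/M<1/g$. If $M=1$, use the nearest codeword. Otherwise choose $\alpha\in(0,1]$ with $\lambda:=1+(1+\alpha)/M<1/g$.

Given $u$, let $c_0$ be a nearest codeword. Let $s$ be the least element of $\{\varepsilon(1+\alpha)^j:j\ge0\}$ with $s\ge\|u-c_0\|$. Divide $c_0+[-s,s]^d$ into $M^d$ equal cubes, and let $p$ be the center of one that contains $u$. For every $c\in\mathcal C$,
$$
\|p-c\|\le\|u-c\|+\frac sM\le\|u-c\|+\frac{1+\alpha}M\|u-c_0\|+\varepsilon\le\lambda\|u-c\|+\varepsilon .
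$$
Clipping $p$ to $[-1,1]^d$ preserves this bound. There are $O_\alpha(KM^d\log(1/\varepsilon))$ outputs. ∎

## D Proofs from Section 5

### D.1 Supporting Lemma

**Lemma 8.** *Under the assumption of Theorem 6, there are constants $\Lambda>1/g$, $B\ge1$, $R_0\in(0,R)$ and $A_0$ with the following property. For every sufficiently large $d$, there is a pair $(c,U)$ of random vectors in $\mathbb R^d$ such that:*

- *(a) $c$ takes at most $2^{R_0d}$ values, $\|c\|,\|U\|\le B$, and $\|U-c\|\le1$;*
- *(b) every measurable $p:\mathbb R^d\to\mathbb R^d$ with at most $2^{R'd}$ values satisfies $\Pr(\|p(U)-c\|<\Lambda)\le A_0/\sqrt d$.*

**Proof in $\ell_2$.** By assumption, we can choose $V,D>0$ with
$$
1+V<2^{2R},\qquad g^{-2}-1<D<V2^{-2R'} .
$$
Choose $\tau\in(0,1)$ so small that
$$
\Lambda:=\frac{\sqrt{(1-\tau)(1+D)}-\tau}{1+\tau}>\frac1g .
$$
Put $\rho=\sqrt{V/(1+V)}$ and take $S$ from (F1), so that $|S|\le(1+V)^{d/2}2^{o(d)}$. Let $k=\lfloor\sqrt d/2\rfloor$.

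*Step 1: nearby codewords in almost orthogonal directions.* Independently draw a uniform unit vector $Y$ and Haar orthogonal matrices $O_1,\dots,O_k$. Let $v_i$ be the almost surely unique point of $O_iS$ with the largest inner product with $Y$. Write
$$
v_i=t_iY+\sqrt{1-t_i^2}\,y_i,\qquad t_i\ge\rho,\quad y_i\perp Y,\quad\|y_i\|=1 .
$$
Given $Y$, the $y_i$ are independent. They are uniform on the unit sphere of $Y^\perp$, by invariance under orthogonal maps fixing $Y$.

Set $U=\sqrt V\,Y$ and $c_i=\sqrt{1+V}\,v_i$. If $t_i=\rho$, then $c_i-U=y_i$. By continuity, there is $\rho'\in(\rho,1)$, depending only on $V$ and $\tau$, such that $t_i\le\rho'$ implies
$$
\|c_i-U-y_i\|\le\tau . \tag{4}
$$
By (F2), $\Pr(t_i>\rho')\le|S|(1-\rho'^2)^{(d-1)/2}$, which is exponentially small in $d$.

The Gram matrix $G$ of $y_1,\dots,y_k$ satisfies
$$\mathbb E\|G-I\|_F^2=\frac{k(k-1)}{d-1}\le\frac14 .$$
Thus $\|G\|_{\rm op}\le2$ with probability at least $3/4$.

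Let $\mathcal G$ be the event that $\|G\|_{\rm op}\le2$ and that (4) holds for all $i$. For large $d$, it has probability at least $1/2$. Fix matrices $O_i$ for which its probability over $Y$ is at least $1/2$.

Now draw $Y$ conditioned on $\mathcal G$, draw an independent uniform index $i\in\{1,\dots,k\}$, and set $c=c_i$. Then $\|U-c\|\le1+\tau$. Fix $R_0$ with $\frac12\log_2(1+V)<R_0<R$. For large $d$, the vector $c$ takes at most $k|S|\le2^{R_0d}$ values.

*Step 2: the output is far from the request.* Let $a=p(U)-U$. A ball of radius $\sqrt D<\sqrt V$ meets the sphere of radius $\sqrt V$, if at all, in a cap of diameter at most $2\sqrt D$. The half-angle $\phi$ of this cap is less than $\pi/2$ and satisfies $\sin\phi\le\sqrt{D/V}$. By (F2), a union bound, and $\Pr(\mathcal G)\ge1/2$,
$$
\Pr(\|a\|^2\le D)\le2\cdot2^{R'd}(D/V)^{(d-1)/2}.
$$
This is exponentially small, since $2^{2R'}D<V$.

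*Step 3: the output is far from the target.* Given $Y$, the vector $a$ is fixed and $\sum_i\langle y_i,a\rangle^2\le2\|a\|^2$. So at most $2/\tau^2$ indices have $\langle y_i,a\rangle>\tau\|a\|$. Every other index satisfies
$$
\|a-y_i\|^2\ge\|a\|^2-2\tau\|a\|+1\ge(1-\tau)(1+\|a\|^2).
$$
Combining this with (4) and Step 2, we obtain $\|p(U)-c\|\ge(1+\tau)\Lambda$ except with probability $2/(\tau^2k)+2^{-\Omega(d)}=O(d^{-1/2})$.

Finally, divide $c$ and $U$ by $1+\tau$. The class of maps $p$ is invariant under this rescaling, so (a) and (b) hold with $B=\sqrt{1+V}$. ∎

**Proof in $\ell_\infty$.** Here $M\ge2$. Set $\Lambda=M/(M-1)>1/g$, $B=2$, $R_0=R/2$ and $k=\lfloor d^{1/4}\rfloor$. Let the coordinates of $U$ be independent and uniform on the $M$ equally spaced points from $-1$ to $1$.

Independently of $U$, draw $k$ independent uniform pairs $(i_l,\sigma_l)\in\{1,\dots,d\}\times\{\pm1\}$. Put $c_i=U_i+\sigma_l$ if $l$ is the first index with $i_l=i$, and put $c_i=0$ if there is no such index. Then $\|U-c\|\le1$ and $\|c\|\le2$. Also $c$ takes at most $(2Md)^k=2^{o(d)}$ values. This proves (a).

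Say that a vector $y$ *misses* coordinate $i$ if $|y_i-U_i|\ge1/(M-1)$. A fixed $y$ misses the coordinates independently, each with probability at least $1-1/M$. Let $h_2$ be the binary entropy, and choose $\tau\in(0,1/2)$ with $R'+h_2(\tau)<(1-\tau)\log_2M$. The probability that some value of $p$ misses at most $\tau d$ coordinates is at most
$$
2^{R'd}\,2^{h_2(\tau)d}\,M^{-(1-\tau)d},
$$
which is exponentially small.

Condition on any $U$ for which $p(U)$ misses more than $\tau d$ coordinates. Each pair $(i_l,\sigma_l)$ has probability at least $\tau/2$ of selecting a missed coordinate $i$ together with the sign of $U_i-p(U)_i$. If some pair does so and the $i_l$ are distinct, then
$$\|p(U)-c\|\ge1+\frac1{M-1}=\Lambda .$$
The remaining probability is at most $(1-\tau/2)^k+k^2/d=O(d^{-1/2})$. This proves (b). ∎

### D.2 Proof of Theorem 6

Take $\Lambda,B,R_0,A_0$ from Lemma 8, and define the scales
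$$
s_0=\frac\varepsilon B,\qquad s_1=g\,2^{-R'-1}s_0,\qquad s_{j+1}=\min\Big\{g\Lambda s_j,\frac1B\Big\}\quad(j\ge1).
$$
Let $T\ge1$ be least with $s_{T+1}=1/B$. Since $g\Lambda>1$, we have $T=O(\log(1/\varepsilon))$. Choose $A\ge48B$ so large that the conditions on $d$ and $H$ make Lemma 8 applicable and imply
$$
\frac{2TA_0}{\sqrt d}\le\frac14,\qquad1+(T+1)2^{R_0d}\le2^{Rd},\qquad H\ge2T+1 . \tag{5}
$$

**The instance.** Step $h$ has *phase* $j=(h-1)\bmod(2T+1)$. A state is a triple $x=(z,c,U)$ with $z\in\mathbb R$, $\|c\|,\|U\|\le B$ and $\|U-c\|\le1$. Its norm is $|z|+\|c\|+\|U\|$.

The pairs $(c_h,U_h)$ are independent and serve as the noise. In phase 0, $c_h=U_h$ is uniform on the unit ball. In all other phases, the pair has the law given by Lemma 8. Let $z_1=0$, and in phase $j$ define
$$
\begin{aligned}
z_{h+1}&=g\,\|u_h-s_jc_h\|,\\
\pi_h^*(z,c,U)&=s_jc+\min\{\max\{z,0\},s_j\}\,(U-c),\\
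r_h(x,u)&=1-\tfrac12\|u-s_jc\| .
\end{aligned}
$$
The request is $s_j$ times a convex combination of $c$ and $U$, so it lies in $\mathcal U$. The expert is 1-Lipschitz because $\|U-c\|\le1$ and $s_j\le1$. The reward is 1-Lipschitz and lies in $[0,1]$.

Along the expert's trajectory, $z_h^*=0$, $u_h^*=s_jc_h$, and every reward is 1. Any rollout with the same noise has $\|x_{h+1}-x_{h+1}^*\|=g\|u_h-u_h^*\|$. Thus (1) holds with $\Gamma=g$.

Let $\mathcal C$ consist of $0$ and the points $s_jc$, where $1\le j\le T+1$ and $c$ ranges over its values in Lemma 8. By (5), $|\mathcal C|\le2^{Rd}$. The expert's actions in phase 0 are within $\varepsilon$ of $0$, and all its other actions belong to $\mathcal C$.

**Every small quantizer fails.** Fix an adaptive quantizer with at most $2^{R'd}$ outputs, and consider one complete cycle of phases $0,\dots,2T$.

In phase 0, the target $s_0c_h$ is uniform on a ball of radius $s_0$. Balls of radius $2^{-R'-1}s_0$ around the outputs cover at most a fraction $2^{-d}$ of it. So with probability at least $1/2$, the next state has $z\ge s_1$.

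Suppose that $z_h\ge s_j$ at a step of phase $j\ge1$. The request is then exactly $s_jU_h$. Condition on the earlier steps and on the quantizer's randomness. The pair $(c_h,U_h)$ keeps its law, and $u_h/s_j$ is a function of $U_h$ with at most $2^{R'd}$ values. By Lemma 8, with conditional probability at least $1-A_0/\sqrt d$,
$$
\|u_h-s_jc_h\|\ge\Lambda s_j,\qquad\text{and hence}\qquad z_{h+1}\ge g\Lambda s_j\ge s_{j+1}. \tag{6}
$$

By (5), the inequalities (6) hold in all phases $1,\dots,2T$ with probability at least $1/4$. On that event, each of the last $T$ steps has scale $1/B$ and loses at least $1/(2B)$ in reward. No step can earn more than the expert's reward of 1. The regret is therefore at least
$$
\Big\lfloor\frac H{2T+1}\Big\rfloor\frac T{8B}\ \ge\ \frac H{48B}\ \ge\ \frac HA . \qquad∎
$$

### D.3 Proof of Corollary 7

Put $\theta=(1-g^2)/g^2$. In each case we choose $R,R'$ that satisfy Theorem 6 and make the budget at most $2^{R'd}$ whenever $K\le2^{Rd}$.

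1. Take $R'=R+b$. The condition becomes $2^{2b}<(1-2^{-2R})/\theta$, which holds for large $R$.
2. Take $2^{2R}=1+e\theta$ and $R'=ER$. Then
$$2^{2R'}=(1+e\theta)^E<e^{e\theta E}\le e=(2^{2R}-1)/\theta .$$
3. For the first claim, take $M=\lfloor1/(1-g)\rfloor$ and $R'=R+b$ with $0<R<\log_2M-b$. For the second, take $M=2$, $R'=1/2$ and $R=1/(2E)$. ∎
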